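# Private certification of envy-freeness for personalized recommender systems

Claude

*Autonomous unpublished manuscript*

## Abstract

An audit for envy-freeness checks that users prefer their own recommendations to those of others. The audit of Do et al. (2022) does this by showing one user the recommendations of another, which discloses personal information. We determine when this disclosure can be avoided. Consider $M$ users, $A$ items and fixed small tolerances. A $\theta$-differentially private audit whose duration is independent of $A$ exists if and only if $M$ is at least of order $A\log A/\theta$. Below this threshold, the duration grows as a power of $A$ whose exponent tends to one as the tolerances shrink. With one more logarithmic factor of users, we construct private synthetic policies that recover the worst-case duration and cost of the non-private audit, for arbitrary policies and contexts. Finally, under the random $k$-SAT assumption, no fixed power of $A$ users suffices for polynomial-time private audits of constant duration at all tolerances.

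## 1 Introduction

Personalized recommendations decide which jobs, products and news reach each person. They also say a great deal about that person: a feed can reveal an illness, a pregnancy or a political affiliation. A fairness audit must examine these recommendations without exposing them.

This is particularly difficult for *envy-freeness*, the requirement that nobody prefer another user's recommendations to their own. Do et al. (2022) showed how to certify a probabilistic version of this criterion when preferences are unknown. Their auditor samples a few other users, serves their recommendations to a target user, and observes the response. The duration of this audit does not depend on the number of users, items or contexts. But the target sees other people's feeds. Do et al. point out the privacy concern and assume that it has been dealt with. We ask when that is possible.

Adding noise to the verdict does not help, because the disclosure occurs during exploration. Showing uniformly random items protects everyone, but makes the duration proportional to the size of the catalog. A short private audit faces two challenges. First, envy concerns the best policies in the population, so reproducing the average policy is not enough. The auditor must reproduce which items are recommended *together*, for a target whose preferences it does not know. Second, contexts such as search queries arrive one at a time and may never repeat. A synthetic user must behave consistently on contexts that were unknown when it was created.

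We make three contributions.

**(1)** We identify, up to constants, the population needed for a private audit of constant duration: $\Theta(A\log A/\theta)$ users. In smaller populations, every private audit needs $\Omega(A^{1-2/k})$ rounds, where $k$ grows without bound as the tolerances shrink (Theorem 1).

**(2)** We construct *stand-ins*: private synthetic policies whose utilities for the target are distributed almost like those of real policies (Theorem 2). With order $A\log^2A/\theta$ users, they give a private audit with the worst-case duration, cost and conservative guarantee of Do et al., up to the form of a logarithm (Theorem 3).

**(3)** We show that the computational threshold is much higher. For fixed tolerances, a polynomial number of users allows polynomial time. Under the random $k$-SAT assumption, the degree of this polynomial must diverge as the tolerances shrink (Theorem 4).

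Sec. 2 reviews related work. Sec. 3 defines private audits and states the threshold. Sec. 4 presents stand-ins and Sec. 5 treats computation. All proofs are in App. A.

## 2 Related work

**Fair recommendation.** Preference-based fairness was developed for classification by Zafar et al. (2017) and Balcan et al. (2019), among others. We use the recommendation model and certification problem of Do et al. (2022), including the conservative constraint they adopt from Wu et al. (2016). Earlier work on private auditing protects statistics released to an auditor (Imana et al. 2023; Burnat 2026). Here the treatments given to participants are themselves sensitive.

**Private sampling and synthetic data.** The closest problem is private sampling. Raskhodnikova et al. (2021) show that one private sample from an arbitrary distribution on $N$ outcomes, at constant accuracy in total variation, requires $\Theta(N/\theta)$ records. Imitating a user for $R$ rounds in that sense takes order $A^R$ users. We obtain a nearly linear bound by preserving only the distribution of utilities.

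When all contexts are known in advance, such a bound follows from private multiplicative weights (Hardt and Rothblum 2010; Hardt et al. 2012), which we use as a subroutine. Our upper bounds handle contexts that arrive online. Private prediction (Dwork and Feldman 2018) and longitudinal synthetic data (Bun et al. 2024) also concern online outputs, with different accuracy goals. Ullman and Vadhan (2011) prove hardness of generating synthetic data. Our hardness result covers all audits, whether or not they generate such data.

**Fair allocation.** Manurangsi and Suksompong (2023) and Dupré la Tour (2026) study privacy in envy-free division. There, valuations are the input and an allocation is the output. Here, the allocation is the secret and valuations must be explored.

## 3 Private audits for envy-freeness

### 3.1 Framework

There are finite sets $\mathcal X$ of contexts and $\mathcal A$ of items, with $A=|\mathcal A|\ge2$. We first consider one target user with policy $\pi^0$, called the baseline, and $M$ other users with policies $\pi^1,\dots,\pi^M$. The auditor is trusted and can evaluate all the distributions $\pi^n(\cdot|x)$.

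In each round, the target receives an independent context $x\sim q$. The auditor shows an item $a$ and observes a reward in $[0,1]$ with mean $\rho(a|x)$, independent of the past given $(x,a)$. Both $q$ and $\rho$ are unknown. Write
$$u(\pi)=\mathbb E_{x\sim q}\sum_a\pi(a|x)\rho(a|x),\qquad \mu_n=u(\pi^n).$$
We use $\mathbb P_n$ and $\mathbb E_n$ for a uniform choice of $n\in[M]$. The target is *$(\epsilon,\gamma)$-envious* if $\mathbb P_n[\mu_n>\mu_0+\epsilon]>\gamma$.

**Definition 3.1.** The verdict `envy` is *correct* if $\max_n\mu_n>\mu_0$. The verdict `no-envy` is correct if the target is not $(\epsilon,\gamma)$-envious. An *audit of duration $T$* returns a correct verdict within $T$ rounds with probability at least $1-\delta$, on every instance.

If the auditor follows a policy of utility $v_s$ in round $s$, its *cost* after $t$ rounds is $\sum_{s\le t}(\mu_0-v_s)$. The audit is *$\alpha$-conservative* if, on the same event of probability $1-\delta$, this cost is at most $\alpha t\mu_0$ for all $t$.

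### 3.2 $\theta$-private audits

We apply differential privacy (Dwork et al. 2006) to the target's *view*, which consists of all contexts, items and rewards, together with the verdict. Throughout, $\theta\in(0,1]$.

**Definition 3.2.** An audit is *$\theta$-private* if replacing any one policy $\pi^n$, $n\in[M]$, changes the probability of every set of views by a factor of at most $e^\theta$. This must hold for every adaptive strategy by which the target might choose contexts and rewards.

The definition protects a user's entire policy, even against a target who manipulates the audit. The audit of Do et al. does not satisfy it for any finite $\theta$, since it may display an item that is recommended to only one person.

### 3.3 Compatibility of privacy and certification

**Theorem 1 (Threshold).**

**(a)** *For all $\epsilon,\gamma,\delta,\alpha\in(0,1)$, there are constants $C,T$, depending only on these parameters, such that a $\theta$-private, $\alpha$-conservative audit of duration $T$ exists whenever*
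$$M\ge C\,\frac{A\log A}{\theta}.$$

**(b)** *Let $k\ge3$ be an integer, $\epsilon<1/k^2$, $\gamma\le1/(2\sqrt k)$ and $\delta\le1/3$. There are constants $c,M_0>0$, depending only on $k$, such that if $A,M\ge M_0$ and*
$$M\le c\,\frac{A\log A}{\theta},$$
*then every $\theta$-private audit has duration at least $cA^{1-2/k}$. This holds with a single context and no conservative constraint. It also holds if the privacy inequality allows an additive error of $1/(AM)$.*

For example, the experiments of Do et al. use $\epsilon=0.05$ and $\gamma=0.1$. Part (b) applies with $k=4$ and gives a duration of $\Omega(\sqrt A)$ below the threshold.

In the instances for (b), envy is invisible until the auditor shows $k$ items from the same policy. Privacy prevents this unless about $\log A/\theta$ users share that policy.

For (a), the auditor privately generates a synthetic user's recommendations on a batch of *past* contexts. It is too late to show these items. We prove that their average reward can nevertheless be estimated by short private random walks through future contexts.

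*Remark.* The exponent in (b) cannot exceed one once $M$ is a large enough constant times $1/\theta$. After $T$ uniformly random items, the unbiased estimates $\hat\mu_n=\frac AT\sum_t\pi^n(a_t|x_t)r_t$ have variance at most $A/T$. For $T=O(A/(\gamma\delta\epsilon^2))$, all but a $\gamma/4$ fraction are within $\epsilon/4$ of $\mu_n$, with probability $1-\delta/2$. It remains to estimate $\mu_0$ and add Laplace noise to the fraction of estimates that exceed it by $\epsilon/2$.

## 4 Certifying envy-freeness with stand-ins

The constants in Theorem 1(a) are exponential in a power of $1/(\epsilon\gamma\delta)$. We now recover the non-private duration and cost, using one more logarithmic factor of users.

### 4.1 Auditing scenario

The auditor first observes some contexts while serving the baseline. It then runs a bandit algorithm whose arms are synthetic policies.

To cover structured items, suppose the auditor knows a finite set $\mathcal F\subset[0,1]^{\mathcal A}$ whose convex hull contains every $\rho(\cdot|x)$. Put $D=\log(2|\mathcal F|)$.

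- The choice $\mathcal F=\{0,1\}^{\mathcal A}$ is always valid and gives $D=O(A)$.
- Suppose items are rankings of $\ell$ out of $N$ products, and expected rewards are averages of relevances in $[0,1]$ with known position weights. Then $D=O(N)$ and $\log A\le\ell\log N$.

Nothing is assumed about how preferences or policies vary across contexts.

### 4.2 The fitting subroutine

Let $\mathcal Z,\mathcal B$ be finite sets with $|\mathcal B|\ge2$. Each user contributes a *record* $p_n$, a distribution on $\mathcal Z\times\mathcal B$. Let $\mathcal G$ be a finite list of *tests* $g:\mathcal Z\times\mathcal B\to[-1,1]$, closed under negation. For a Markov kernel $h$ from $\mathcal Z$ to $\mathcal B$, define
$$\operatorname{gap}_h(g)=\mathbb E_n\mathbb E_{(z,b)\sim p_n}\Big[g(z,b)-\sum_{b'}h(b'|z)g(z,b')\Big].$$

Given $\zeta,\theta'\in(0,1]$, the procedure FIT sets $J=\lceil8\zeta^{-2}\log|\mathcal B|\rceil$ and $\eta=\sqrt{2\log|\mathcal B|/J}$. For $j=1,\dots,J$, it forms
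$$h_j(b|z)\propto\exp\Big(\eta\sum_{i<j}g_i(z,b)\Big)$$
and draws $g_j\in\mathcal G$ with probability proportional to $\exp\big(\theta'M\operatorname{gap}_{h_j}(g)/(8J)\big)$. It returns $h=\frac1J\sum_jh_j$. When $\mathcal Z$ is a single point, we omit it and the output is a distribution on $\mathcal B$.

FIT is a conditional form of private multiplicative weights. It uses the exponential mechanism of McSherry and Talwar (2007), and small gaps amount to multiaccuracy (Hébert-Johnson et al. 2018). We will use the fact that its output is determined by $J$ members of $\mathcal G$.

### 4.3 The STAND-IN algorithm

Fix $\kappa,\beta\in(0,1/2]$ and a query budget $Q\ge1$. Let $R$ be the least positive integer such that
$$10R\,e^{-R\kappa^2/4}\le\beta/2,$$
so $R=O(\kappa^{-2}\log(1/(\kappa\beta)))$. Every call to FIT uses $\zeta=\beta/(4R)$ and $\theta'=\theta/(R+Q+1)$.

A user's *signature* is a list $z\in\mathcal A^R$ of their recommendations in $R$ observed contexts. The algorithm generates synthetic signatures and extends them to new contexts through kernels $h_1,\dots,h_R$ from $\mathcal A^R$ to $\mathcal A$. The tests ensure that this extension preserves the value of a signature under every possible preference.

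For $\mathbf f=(e_1,\dots,e_R,f_1,\dots,f_R)\in\mathcal F^{2R}$ and $\tau\in\{-1,1\}$, put
$$\hat u(z)=\frac1R\sum_ie_i(z_i),\qquad w_r(z)=\sum_ah_r(a|z)f_r(a),\qquad W(z)=\frac1R\sum_rw_r(z),$$
$$Y_r^\tau(z)=-\frac{R\kappa^2}4+\frac\kappa4\sum_{j\le r}\Big(\tau\big(w_j(z)-\hat u(z)\big)-2\kappa\Big).\tag{1}$$
Let $\sigma(y)=1/(1+e^{-y})$. Given $h_1,\dots,h_{r-1}$, let $\mathcal G_r$ list the $4|\mathcal F|^{2R}$ tests
$$(z,a)\mapsto\pm\,\sigma'\big(Y_{r-1}^\tau(z)\big)f_r(a).$$

Call $(h_1,\dots,h_R)$ a *chain* if each $h_r$ is the kernel that FIT builds from some sequence of $J$ members of $\mathcal G_r$. Let $\mathcal G_0$ consist of the functions $\pm\mathbf 1\{W(z)>t\}$, over all chains, all $\mathbf f$ and all real $t$. Neither the set of chains nor $\mathcal G_0$ depends on the policies or the contexts.

> **Algorithm 1: STAND-IN.** The baseline is served during steps 1–3.
>
> 1. Observe contexts $x_1,\dots,x_R$. For each $n$, independently draw a secret signature $z_n\sim\bigotimes_i\pi^n(\cdot|x_i)$.
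> 2. Run FIT on the point masses at $z_1,\dots,z_M$, with tests $\mathcal G_0$. Release the resulting distribution $\nu$ on $\mathcal A^R$.
> 3. For $r=1,\dots,R$, observe a context $y_r$ and set $h_r=\mathrm{PREDICT}_r(y_r)$. Here $\mathrm{PREDICT}_r(x)$ runs FIT with tests $\mathcal G_r$, where record $n$ is the law of $(z_n,a)$ with $a\sim\pi^n(\cdot|x)$.
> 4. On each of at most $Q$ queries $(z,x)$, draw $r$ uniformly from $[R]$, compute $h=\mathrm{PREDICT}_r(x)$ with fresh randomness, and return $a\sim h(\cdot|z)$.

Given the state after step 3, the answer to $(z,x)$ has a fixed distribution $\tilde\pi^z(\cdot|x)$. We call the stationary policy $\tilde\pi^z$ a *stand-in*.

Choosing tests that control a potential follows the idea of defensive forecasting (Vovk et al. 2005). The random index in step 4 is an online-to-batch conversion (Cesa-Bianchi et al. 2004).

### 4.4 Analysis

Call the law of a real variable $V$ *$(\kappa,\beta)$-faithful* if, for all $t$,
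$$\mathbb P[V>t+\kappa]\le\mathbb P_n[\mu_n>t]+\beta
\quad\text{and}\quad
\mathbb P_n[\mu_n>t+\kappa]\le\mathbb P[V>t]+\beta.$$

**Theorem 2 (Stand-ins).** *STAND-IN is $\theta$-private, including for adaptively chosen contexts and queries. Suppose that the contexts in steps 1–3 are independent draws from $q$ and that, for a large absolute constant $C$,*
$$M\ge C\,\frac{(R+Q)R^8}{\beta^5}\cdot\frac{D\log^2A}{\theta}.\tag{2}$$
*Given the state after step 3, let $B\ge0$ be the smallest number such that the law of $u(\tilde\pi^z)$, $z\sim\nu$, is $(5\kappa,B)$-faithful. Then $\mathbb E B\le\beta$.*

We use stand-ins as arms in OCEF, the bandit algorithm of Do et al. For the rest of the paper, put
$$K=\lceil2\gamma^{-1}\log(4/\delta)\rceil,\qquad\Lambda=\log\frac2{\epsilon\gamma\delta}.$$

> **Algorithm 2: P-OCEF.**
>
> 1. Run steps 1–3 of STAND-IN with $\kappa=\epsilon/20$, $\beta=\delta^2/(16K)$ and $Q=\lceil C_0K\Lambda/\epsilon^2\rceil$, for a large absolute constant $C_0$.
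> 2. Draw $K$ independent signatures from $\nu$. Their stand-ins are the arms.
> 3. Run OCEF with confidence parameter $\delta/4$, conservative parameter $\alpha$ and envy parameter $\epsilon/4$. Report a reward $r$ to it as $(r+\epsilon/4)/2$ for the baseline and as $r/2$ for other arms.
> 4. Return its verdict. If it requests more than $Q$ stand-in queries, stop with an arbitrary verdict.

The shift in step 3 prevents small errors in the stand-ins from being reported as envy.

**Theorem 3 (Duration and cost).** *Let $\epsilon,\gamma,\delta,\alpha\in(0,1)$. P-OCEF is $\theta$-private. Suppose that, for a large absolute constant $C$,*
$$M\ge C\,\frac{K^6\Lambda^9}{\epsilon^{18}\delta^{10}}\cdot\frac{D\log^2A}{\theta}.$$
*Then with probability at least $1-\delta$:*

- *the verdict is correct and the conservative constraint holds at all times;*
- *the duration is $O\Big(\dfrac{K\Lambda}{\epsilon\min(\alpha\mu_0,\epsilon)}\Big)$;*
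- *the cost is $O(K\Lambda/\epsilon)$.*

These are the worst-case bounds for OCEF on $K$ real policies, except that $\Lambda$ contains $\log(1/\epsilon)$ in place of an iterated logarithm. The privacy parameter and the catalog affect only the required population. The number of contexts affects nothing.

### 4.5 Full audit

A system is *$(\epsilon,\gamma,\lambda)$-envy-free* if at most a $\lambda$ fraction of its users are $(\epsilon,\gamma)$-envious. To certify this, sample $\tilde M=\lceil\lambda^{-1}\log(2/\delta)\rceil$ distinct targets. Run P-OCEF to completion on each, against all the other users, with confidence parameter $\delta/(2\tilde M)$ and privacy parameter $\theta/\tilde M$. Certify the system if no run returns `envy`.

Assume the population bound of Theorem 3 for these parameters. With probability at least $1-\delta/2$, its guarantees hold for all runs. If more than a $\lambda$ fraction of users are envious, the sample misses them with probability at most $e^{-\lambda\tilde M}\le\delta/2$. Thus, with probability at least $1-\delta$, a certified system is $(\epsilon,\gamma,\lambda)$-envy-free and a rejected system has some envy.

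By composition over all calls to FIT, the joint views of all targets other than $n$ are $\theta$-private with respect to $\pi^n$. This holds for every user $n$, even if the targets collude. Publishing the final certificate preserves this guarantee for every user outside the sample.

## 5 Computational limits

The algorithms above enumerate exponentially many tests. This can be avoided when the population is much larger. We show that it cannot be avoided near the threshold of Theorem 1, for small tolerances and under a standard assumption.

An algorithm *refutes random $k$-SAT* with a given number of clauses if it satisfies two conditions. On every satisfiable formula, it answers "satisfiable" with probability at least $3/4$. On a $1-o(1)$ fraction of formulas with independent uniform clauses, it answers "random" with probability at least $3/4$.

The *random $k$-SAT assumption* (Daniely and Shalev-Shwartz 2016) states that, for some $f(k)\to\infty$, no polynomial-time algorithm does this with $N$ variables and $N^{f(k)}$ clauses.

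**Theorem 4 (Computation).**

**(a)** *Fix $\epsilon,\gamma,\delta,\alpha\in(0,1)$. There are constants $C$ and $R=O(\epsilon^{-2}\log(K/\delta))$ such that, for $M\ge CA^R/\theta$, a $\theta$-private, $\alpha$-conservative audit of constant duration runs in polynomial time.*

**(b)** *Fix integers $k\ge3$ and $c\ge1$, and let $\epsilon<1/k$, $\gamma<2^{-k}$, $\delta\le1/3$. Suppose there is a polynomial-time $1$-private audit of constant duration for a single context and $M=A^c$. Then random $k$-SAT with $O(N^{2c+1})$ clauses can be refuted in polynomial time.*

*Hence, under the random $k$-SAT assumption, for every $c$ no such audit exists once $\epsilon$ and $\gamma$ are small enough.*

## 6 Conclusion

Whether envy-freeness can be certified quickly and privately depends on the size of the population relative to the catalog. The threshold is of order $A\log A/\theta$. Below it, a private audit with small tolerances is nearly as long as trying the whole catalog. One logarithmic factor above it, privacy leaves the worst-case duration and cost essentially unchanged.

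Our results concern feasibility. The population bound in Theorem 3 depends heavily on the tolerances, and we report no experiments. It remains open whether its second logarithm is necessary, and which preference models admit stand-ins in polynomial time.

## A Proofs

We use the standard post-processing, adaptive composition and group privacy properties of differential privacy.

### A.1 Useful lemmas

**Lemma 1.** *FIT is $\theta'$-private. If $M\ge16J\log|\mathcal G|/(\theta'\zeta)$, then $\mathbb E\max_{g\in\mathcal G}|\operatorname{gap}_h(g)|\le\zeta$. In particular, it suffices that*
$$M\ge C\log|\mathcal B|\log|\mathcal G|/(\theta'\zeta^3)$$
*for an absolute constant $C$.*

*Proof.* For a fixed kernel, replacing a record changes each gap by at most $4/M$. Each draw $g_j$ is therefore $(\theta'/J)$-private given the earlier draws. Composition gives privacy.

A Gibbs distribution with weights $e^{Ls(g)}$ satisfies $\mathbb E s\ge\max s-L^{-1}\log|\mathcal G|$, because $L\,\mathbb Es$ plus its entropy equals its log-partition function. Hence
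$$\mathbb E\max_g\operatorname{gap}_{h_j}(g)\le\mathbb E\operatorname{gap}_{h_j}(g_j)+\zeta/2.$$
For every $(z,b)$, the exponential weights regret bound gives
$$\sum_{j=1}^J\Big(g_j(z,b)-\sum_{b'}h_j(b'|z)g_j(z,b')\Big)\le\frac{\log|\mathcal B|}\eta+\frac{J\eta}2\le\frac{J\zeta}2.$$
Averaging over records yields $\sum_j\operatorname{gap}_{h_j}(g_j)\le J\zeta/2$. The claim follows because the gap is affine in $h$ and $\mathcal G$ is closed under negation. ∎

**Lemma 2.** *Let $V_1,\dots,V_K$ be independent draws from an $(\epsilon/4,\delta/(4K))$-faithful law.*

1. *If $\max_n\mu_n\le\mu_0$, then $\max_iV_i\le\mu_0+\epsilon/4$ with probability at least $1-\delta/4$.*
2. *If the target is $(\epsilon,\gamma)$-envious, then $\max_iV_i>\mu_0+3\epsilon/4$ with probability at least $1-\delta/4$.*

*Proof.* The first claim is a union bound. In the second case, each draw exceeds $\mu_0+3\epsilon/4$ with probability at least $\gamma-\delta/(4K)\ge\gamma/2$, and $e^{-K\gamma/2}\le\delta/4$. ∎

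A *trial* is a procedure that interacts with the target for a fixed number of rounds and returns a number. Its privacy covers both the interaction and this number.

**Lemma 3.** *Suppose a $(\theta/K)$-private trial uses $T_0$ rounds and has an $(\epsilon/4,\delta/(4K))$-faithful output. Then there is a $\theta$-private, $\alpha$-conservative audit whose duration depends only on $T_0,\epsilon,\gamma,\delta,\alpha$.*

*Proof.* Serve the baseline for $\lceil KT_0/\alpha+8\epsilon^{-2}\log(4/\delta)\rceil$ rounds. By Hoeffding's inequality, its mean reward $\hat\mu_0$ is within $\epsilon/4$ of $\mu_0$ with probability at least $1-\delta/2$. Then run $K$ independent trials, and return `envy` exactly when some output exceeds $\hat\mu_0+\epsilon/2$.

Lemma 2 gives correctness in its two cases. In all other cases both verdicts are correct. At every time, at most an $\alpha$ fraction of the rounds have departed from the baseline, so the audit is conservative. Privacy follows by composition. ∎

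### A.2 Proof of Theorem 1(a)

We construct a trial for Lemma 3. It has integer parameters $d,R$ and an accuracy $\zeta$, which are chosen at the end and are independent of $A$, $M$, $\theta$ and $\mathcal X$. For now, assume that every call to FIT meets the population condition of Lemma 1.

**Step 1: an ideal walk.** Let $P_n(x,a)=q(x)\pi^n(a|x)$ and $\bar P=\mathbb E_nP_n$. For a function $f$ on $\mathcal X\times\mathcal A$, define $(Pf)(n)=\mathbb E_{P_n}f$. Norms are taken under $\bar P$ or under the uniform law on users, as appropriate. By Jensen's inequality, $P$ is a contraction in $L^1$ and $L^2$. Also $(P\rho)(n)=\mu_n$.

Let $G=P^*P$. This is the Markov operator that, from $(x,a)$, draws a user with probability proportional to $\pi^n(a|x)$ and then draws a new point from $P_n$. It preserves $\bar P$, so it contracts $L^1$. It is self-adjoint with spectrum in $[0,1]$. Therefore
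$$\|P(I-G)^d\rho\|_2^2=\langle\rho,G(I-G)^{2d}\rho\rangle\le\max_{0\le t\le1}t(1-t)^{2d}\le\frac1d.\tag{3}$$
This is the usual residual bound for the iteration of Landweber (1951).

**Step 2: a private walk.** From any point $(x,a)$, take one step as follows. Observe a fresh context $y$. Run FIT on the records $\pi^n(\cdot|x)\otimes\pi^n(\cdot|y)$, with tests $(a,a')\mapsto e(a)e'(a')$ for $e,e'\in\{-1,1\}^{\mathcal A}$. Show $a'\sim h(\cdot|a)$, observe its reward, and move to $(y,a')$. Let $\tilde G$ be the resulting Markov operator, which is defined on all of $\mathcal X\times\mathcal A$.

Write $\bar p_{xy}$ for the average record and $\bar\pi=\mathbb E_n\pi^n$. If $|f|\le1$ everywhere, then
$$\|(G-\tilde G)f\|_1\le\mathbb E_{x,y,h}\sum_a\Big|\sum_{a'}\big(\bar p_{xy}(a,a')-\bar\pi(a|x)h(a'|a)\big)f(y,a')\Big|\le\zeta.$$
For the last inequality, absorb the absolute values into signs $e(a)$ and maximize over $f(y,\cdot)\in[-1,1]^{\mathcal A}$. The maximum is attained at a sign vector, so Lemma 1 applies.

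Now $G^j-\tilde G^j=\sum_{i=0}^{j-1}G^i(G-\tilde G)\tilde G^{j-1-i}$ on the support of $\bar P$. Since $G$ contracts $L^1$ and $\tilde G$ contracts the supremum norm, $\|(G^j-\tilde G^j)\rho\|_1\le j\zeta$. Define
$$\phi=\rho-(I-\tilde G)^d\rho=\sum_{j=1}^d(-1)^{j+1}\binom dj\tilde G^j\rho.$$
Together with (3), this gives
$$\mathbb E_n|(P\phi)(n)-\mu_n|\le d^{-1/2}+d2^d\zeta.\tag{4}$$

The expansion of $\phi$ has no term with $j=0$. We can therefore estimate $\phi(x,a)$ without showing anything in context $x$. Walk $d$ steps from $(x,a)$, obtaining rewards $r_1,\dots,r_d$. The sum $\sum_j(-1)^{j+1}\binom djr_j$ has mean $\phi(x,a)$ and lies in $[-2^d,2^d]$. Round it randomly to $\pm2^d$, preserving its mean.

**Step 3: the trial.** Observe contexts $x_1,\dots,x_R$ while serving the baseline. Run FIT on the records $\bigotimes_i\pi^n(\cdot|x_i)$, with tests
$$z\mapsto\pm\mathbf 1\Big\{\sum_ie_i(z_i)>t\Big\},\qquad e_i\in\{-1,1\}^{\mathcal A},\quad t\in\{-R,\dots,R\}.$$
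Draw $z$ from the output. Estimate each $\phi(x_i,z_i)$ by an independent walk, and return the average $V$ of the $R$ rounded estimates.

Given $x_1,\dots,x_R$, the variable $V$ has the law of $2^dR^{-1}\sum_ie_i(z_i)$, where the $e_i(a)$ are independent signs of mean $2^{-d}\phi(x_i,a)$, independent of $z$. Define $V'$ in the same way, but with $z$ drawn from the record of a uniform user $n$. Conditioning on the contexts and signs, Lemma 1 gives
$$|\mathbb P[V>t]-\mathbb P[V'>t]|\le\zeta\qquad\text{for all }t.$$
Given only $n$, the variable $V'$ averages $R$ independent variables bounded by $2^d$, each of mean $(P\phi)(n)$. By (4),
$$\mathbb E|V'-\mu_n|\le\Delta:=d^{-1/2}+d2^d\zeta+2^dR^{-1/2}.$$
By Markov's inequality, $V$ is $(\epsilon/4,\ \zeta+4\Delta/\epsilon)$-faithful. Choose $d$ large, then $R$ large and $\zeta$ small, so that $\zeta+4\Delta/\epsilon\le\delta/(4K)$.

**Step 4: privacy and population.** The trial uses $R(d+1)$ rounds. It accesses the other users' policies only through $1+Rd$ calls to FIT. Give each call the budget $\theta'=\theta/(K(1+Rd))$. In every call, $\log|\mathcal B|\le R\log A$ and $\log|\mathcal G|=O(RA)$. Lemma 1 thus applies when $M\ge CA\log A/\theta$, with $C$ depending only on $\epsilon,\gamma,\delta$. Lemma 3 completes the proof. ∎

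### A.3 Proof of Theorem 1(b)

We combine group privacy, as in packing lower bounds (Hardt and Talwar 2010), with moment matching on perfect squares, as in Špalek (2008).

**Step 1: two reward patterns.** Let $s=k^2$ and $Z=\mathrm{Bin}(2k,1/2)-k$. The finite difference identity gives $\mathbb E[(-1)^Zp(Z)]=0$ for every polynomial $p$ of degree below $2k$. Thus each parity has probability $1/2$, and conditioning on either parity gives the same moments of $Z^2$ up to order $k-1$.

An *even pattern* on $s$ items draws $Z$ conditioned to be even. It assigns reward $0$ to a uniform subset of $Z^2$ items and reward $1$ to the rest. Define an *odd pattern* likewise. The probability of specified rewards on $j$ specified items is a polynomial of degree $j$ in $Z^2$. Hence the two patterns have the same law on any $k-1$ items.

An odd pattern always contains a zero. An even pattern contains none with probability $2\binom{2k}k4^{-k}\ge1/\sqrt k$.

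**Step 2: two random instances.** The baseline always shows a special item $a_0$ with reward $1-1/s$. Divide the other users into
$$L=\min\{M,\lfloor(A-1)/(2s)\rfloor\}$$
communities, each of size at most $m=\lceil M/L\rceil$. For large $A$ we have $m\le1+4sM/A$. Taking $c\le1/(8s)$ gives
$$e^{\theta m}\le e\sqrt A.\tag{5}$$

Choose uniformly random disjoint sets $S_1,\dots,S_L\subset\mathcal A\setminus\{a_0\}$ of size $s$. Every user in community $\ell$ has the uniform policy on $S_\ell$. Item rewards are drawn once and then remain fixed. In the odd instance, the sets receive independent odd patterns. In the even instance, they receive independent even patterns. All remaining items other than $a_0$ receive independent fair bits.

In the odd instance, $\max_n\mu_n\le\mu_0$. In the even instance, the fraction of policies of utility $1>\mu_0+\epsilon$ has mean at least $1/\sqrt k$ and variance at most $m/M\le2/L$. By Chebyshev's inequality, the target is $(\epsilon,\gamma)$-envious with probability at least $1-8k/L$.

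For an audit of duration $T$, the probabilities of returning `envy` within $T$ rounds must therefore differ between the two instances by at least $1/3-8k/L$. This is at least $1/4$ when $M_0$ is large.

**Step 3: privacy hides the patterns.** Let $H_\ell$ be the event that at least $k$ distinct items of $S_\ell$ are shown in the first $T$ rounds. In either instance, we bound its probability by making two changes.

First, replace the policies of community $\ell$ by the point mass on $a_0$, keeping all rewards. By group privacy, applied to each realized instance, this costs a factor of at most $e^{\theta m}$. Second, replace the pattern on $S_\ell$ by fair bits. This costs a factor of at most $2^s$, which bounds the density of any law on $\{0,1\}^s$ with respect to the uniform law.

After these changes, and given the other sets, $S_\ell$ is independent of the run. It is a uniform $s$-subset of at least $A/2$ items. It therefore meets the displayed items in at least $k$ places with probability at most $\binom sk(2T/A)^k$. By (5),
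$$\mathbb P\Big[\bigcup_\ell H_\ell\Big]\le e\,4^sA^{3/2}(2T/A)^k.$$
If $T\le cA^{1-2/k}$ and $c$ is small, this is at most $1/10$. An additive privacy error of $1/(AM)$ contributes at most $Lme^{\theta m}/(AM)\le2e/\sqrt A$, which is at most $1/10$ for large $M_0$.

Given the sets, any $T$-round view outside $\bigcup_\ell H_\ell$ has the same probability in both instances. Indeed, the policies are identical, and by Step 1 so is the probability of the observed rewards. The probabilities of returning `envy` within $T$ rounds thus differ by at most $1/5$. This contradicts Step 2. ∎

### A.4 Proof of Theorem 2

**Privacy.** For two neighboring populations, couple the signatures of all unchanged users. Given the signatures, the datasets $(z_n,\pi^n)_{n\le M}$ differ in one entry. They are accessed only through at most $R+Q+1$ calls to FIT, whose tests depend only on earlier outputs. Composition gives $\theta$-privacy, and averaging over the signatures preserves it.

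**Population.** Each call to PREDICT has $J=O(\zeta^{-2}\log A)$ and $\log|\mathcal G_r|=O(RD)$. There are at most $(4|\mathcal F|^{2R})^{RJ}$ chains. Each function $W$ has at most $A^R+1$ distinct superlevel sets. Hence
$$\log|\mathcal G_0|=O(R^2D\zeta^{-2}\log A).$$
Step 2 has $\log|\mathcal B|=R\log A$, so it requires $M\ge C R^3D\log^2A/(\theta'\zeta^5)$. This follows from (2), as does the weaker requirement for PREDICT. Lemma 1 therefore applies to every call.

**Auxiliary variables.** For the analysis, attach to each $x_i$ a random $e_i\in\mathcal F$ with conditional mean $\rho(\cdot|x_i)$. Attach $f_r\in\mathcal F$ to $y_r$ in the same way, using independent randomness each time. Evaluate $\hat u,w_r,W,Y_r^\tau$ at these functions and at the realized chain.

Let $\mathcal H_r$ be generated by all $(x_i,e_i)$, the signatures, $\nu$, and $(y_j,f_j,h_j)_{j\le r}$. Put $v(z)=u(\tilde\pi^z)$ and $p_R=2e^{-2R\kappa^2}$.

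**Step 1: $W$ estimates the utility of a stand-in.** Given $\mathcal H_{r-1}$ and $y_r$, the variables $h_r$ and $f_r$ are independent. Step 4 of the algorithm therefore gives
$$v(z)=\frac1R\sum_r\mathbb E[w_r(z)\mid\mathcal H_{r-1}].$$
Since $w_r(z)\in[0,1]$, the Azuma–Hoeffding inequality gives $\mathbb P[|W(z)-v(z)|>\kappa\mid\mathcal H_0]\le p_R$ for every $z$. As $\nu$ is $\mathcal H_0$-measurable,
$$\mathbb E\,\nu\{|W-v|>\kappa\}\le p_R.\tag{6}$$

**Step 2: $W$ does not distinguish synthetic signatures from real ones.** The list $\mathcal G_0$ covers every chain, including the one drawn after $\nu$. By Lemma 1,
$$\mathbb E\sup_t\big|\nu\{W>t\}-\mathbb P_n[W(z_n)>t]\big|\le\zeta.\tag{7}$$

**Step 3: $\hat u$ estimates the utility of a real policy.** For fixed $n$, the variables $e_i(z_{n,i})$ are independent, lie in $[0,1]$ and have mean $\mu_n$. Thus
$$\mathbb E\,\mathbb P_n[|\hat u(z_n)-\mu_n|>\kappa]\le p_R.\tag{8}$$

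**Step 4: $W$ and $\hat u$ agree on real signatures.** Since $|\sigma''|\le\sigma'$, for $|t|\le1$ we have
$$\sigma(y+t)-\sigma(y)\le\sigma'(y)(e^t-1)\le\sigma'(y)(t+t^2).$$
The increments in (1) have absolute value at most $\kappa/2$. Fix $\tau$ and $r$, and write $\chi_n=\sigma'(Y_{r-1}^\tau(z_n))\in[0,1]$. Then
$$\sigma(Y_r^\tau(z_n))-\sigma(Y_{r-1}^\tau(z_n))\le\frac\kappa4\,\chi_n\Big(\tau\big(w_r(z_n)-\hat u(z_n)\big)-\kappa\Big).$$
Let $b_n=\sum_a\pi^n(a|y_r)f_r(a)$. Apart from the factor $\kappa/4$, the right side equals
$$\tau\chi_n\big(w_r(z_n)-b_n\big)+\tau\chi_n(b_n-\mu_n)+\chi_n\Big(\tau\big(\mu_n-\hat u(z_n)\big)-\kappa\Big).$$
We average each term over $n$ and take expectations.

- The first average is the gap of $h_r$ on a test in $\mathcal G_r$. Its expectation is at most $\zeta$ by Lemma 1.
- The second has expectation zero, because $\chi_n$ is $\mathcal H_{r-1}$-measurable and $\mathbb E[b_n\mid\mathcal H_{r-1}]=\mu_n$.
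- The third term is at most the indicator of the event in (8), so it contributes at most $p_R$.

Summing over $r$ gives
$$\mathbb E\,\mathbb E_n\sigma(Y_R^\tau(z_n))\le e^{-R\kappa^2/4}+\frac{R\kappa}4(\zeta+p_R).$$
If $\tau(W(z_n)-\hat u(z_n))>3\kappa$, then $Y_R^\tau(z_n)>0$ and $\sigma(Y_R^\tau(z_n))>1/2$. Applying this to both signs yields
$$\mathbb E\,\mathbb P_n[|W(z_n)-\hat u(z_n)|>3\kappa]\le4e^{-R\kappa^2/4}+R\kappa(\zeta+p_R).\tag{9}$$

**Conclusion.** We pass from $v(z)$ to $W(z)$, then to $W(z_n)$, $\hat u(z_n)$ and $\mu_n$. The thresholds move by a total of $\kappa+3\kappa+\kappa=5\kappa$. Hence $B$ is at most the sum of the four random quantities bounded in (6)–(9), and
$$\mathbb EB\le2R\zeta+10Re^{-R\kappa^2/4}\le\beta.\qquad∎$$

### A.5 Proof of Theorem 3

We use the following worst-case form of Theorem 1 of Do et al. (2022), together with the bound on arm counts in their App. E. It follows because their gap parameters are all at least half the envy parameter.

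> Run OCEF with parameters $\delta'<1/2$, $\alpha$ and $\epsilon'$ on arms with rewards in $[0,1]$ and means $m_0,m_1,\dots,m_K$. Put $\Lambda'=\log(2K/(\delta'\epsilon'))$. With probability at least $1-\delta'$, the following all hold.
>
> - The verdict `envy` implies $\max_im_i>m_0$, and `no-envy` implies $\max_im_i\le m_0+\epsilon'$.
> - The cost at every time $t$ is at most $\alpha tm_0$, and the final cost is $O(K\Lambda'/\epsilon')$.
> - The duration is $O\big(K\Lambda'/(\epsilon'\min(\alpha m_0,\epsilon'))\big)$.
> - Each non-baseline arm is pulled $O(\Lambda'/\epsilon'^2)$ times.

Privacy of P-OCEF follows from Theorem 2, since it makes at most $Q$ queries. Its parameters satisfy $R=O(\Lambda/\epsilon^2)$, $R+Q=O(K\Lambda/\epsilon^2)$ and $\beta^{-5}=O(K^5/\delta^{10})$. The population assumption therefore implies (2).

By Markov's inequality, $B\le\delta/(4K)$ with probability at least $1-\delta/4$. On this event, Lemma 2 applies to the utilities $v_1,\dots,v_K$ of the sampled stand-ins.

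Given the state and the sampled signatures, OCEF faces a stationary bandit with $m_0=(\mu_0+\epsilon/4)/2$ and $m_i=v_i/2$. With probability at least $1-\delta/4$ its guarantees hold, and then the query budget is not exceeded if $C_0$ is large. Its verdict `envy` implies $\max_iv_i>\mu_0+\epsilon/4$. Its verdict `no-envy` implies $\max_iv_i\le\mu_0+3\epsilon/4$. By Lemma 2 and a union bound, the verdict is correct and these guarantees hold with probability at least $1-\delta$.

To transfer the cost bounds, note that $\mu_0/m_0\le2$, so
$$\mu_0-v_i\le\frac{\mu_0}{m_0}(m_0-m_i).$$
The true cost is thus at most $\mu_0/m_0$ times the cost seen by OCEF. It is at most $\alpha t\mu_0$ at every time, and $O(K\Lambda/\epsilon)$ at the end. The initial $2R$ baseline rounds add no cost. Since $m_0\ge\mu_0/2$ and $R=O(\Lambda/\epsilon^2)$, the duration bound follows. ∎

### A.6 Proof of Theorem 4

**Part (a).** Put $\beta=\delta/(4K)$ and $R=\lceil8\epsilon^{-2}\log(4/\beta)\rceil$. With probability $\beta/2$, the trial shows uniformly random items for $R$ rounds. Otherwise it follows the policy of one uniformly chosen user for all $R$ rounds. It returns the average reward, which is $(\epsilon/4,\beta)$-faithful by Hoeffding's inequality.

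For any strategy of the target, the probability of an interaction depends on the population only through the factor
$$\Big(1-\frac\beta2\Big)\mathbb E_n\prod_{t=1}^R\pi^n(a_t|x_t)+\frac\beta2A^{-R}.$$
Replacing one policy changes this by at most $1/M$. The trial is therefore $(\theta/K)$-private if $M\ge2KA^R/(\beta\theta)$. Lemma 3 gives the audit.

**Part (b).** We use the fact that subsampling makes the output law of a private algorithm nearly independent of its random dataset. This idea also underlies the passage from privacy to perfect generalization in Bun et al. (2023).

*Encoding.* Take as items the $2N$ literals and a baseline item with reward $1-1/k$. Thus $A=2N+1$ and $M=A^c$. A clause represents the uniform policy on its $k$ literals. An assignment $\psi$ represents the target who gives reward $1$ to false literals and $0$ to true ones. A violated clause then has utility $1>\mu_0+\epsilon$, and a satisfied clause has utility at most $\mu_0$.

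Let $T$ be the constant duration. Let $\omega$ range over views of at most $T$ rounds that end in `no-envy`, with rewards in $\{0,1\}$ on literals and $1-1/k$ on the baseline item. There are at most $(2A+1)^T$ such views. For a list $\mathcal D$ of $M$ clauses, let $p_\omega(\mathcal D)$ be the probability of $\omega$ when the target supplies the rewards listed in $\omega$.

For the target $\psi$, the probability of `no-envy` within $T$ rounds is $\sum_{\omega\sim\psi}p_\omega(\mathcal D)$, where the sum is over views consistent with $\psi$. A target who answers literals with fresh fair bits produces $\omega$ with probability at least $2^{-T}p_\omega(\mathcal D)$. Hence
$$\sum_\omega p_\omega(\mathcal D)\le2^T.\tag{10}$$

*The statistic.* Split a formula $\Phi$ with $NM^2$ clauses into $M$ blocks of size $NM$. Let $p_\omega^\Phi$ be the mean of $p_\omega(\mathcal D)$ when $\mathcal D$ takes one uniform clause from each block. Let $\bar p_\omega$ be its mean when $\mathcal D$ consists of fresh independent uniform clauses. Define
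$$\Gamma(\Phi)=\sum_\omega|p_\omega^\Phi-\bar p_\omega|.$$
There are polynomially many terms, and each can be estimated by simulating the audit. So in polynomial time we can estimate $\Gamma(\Phi)$ to within $1/20$ with probability at least $3/4$. We answer "random" if the estimate is below $1/8$, and "satisfiable" otherwise.

*Satisfiable formulas.* If $\psi$ satisfies $\Phi$, the target $\psi$ envies no policy in any subsample. Hence $\sum_{\omega\sim\psi}p_\omega^\Phi\ge2/3$. A fresh clause is violated by $\psi$ with probability $2^{-k}>\gamma$. Against fresh clauses, this target is therefore $(\epsilon,\gamma)$-envious with probability $1-o(1)$, uniformly in $\psi$. Thus $\sum_{\omega\sim\psi}\bar p_\omega\le1/3+o(1)$, and $\Gamma(\Phi)\ge1/4$ for large $N$.

*Random formulas.* For random $\Phi$, we have $\mathbb E p_\omega^\Phi=\bar p_\omega$. Draw two subsamples $\mathcal D,\mathcal D'$ using independent positions, and let $X\sim\mathrm{Bin}(M,1/(NM))$ count the positions they share. Replace the shared clauses of $\mathcal D'$ by fresh ones. By group privacy, this changes $p_\omega(\mathcal D')$ by a factor of at most $e^X$. Given the positions, it also makes the two lists independent. Consequently,
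$$\mathbb E(p_\omega^\Phi)^2\le\bar p_\omega^2\,\mathbb Ee^X=\bar p_\omega^2\Big(1+\frac{e-1}{NM}\Big)^M\le\bar p_\omega^2e^{2/N}.$$
By Cauchy–Schwarz and (10),
$$\mathbb E\,\Gamma(\Phi)\le2^T\sqrt{e^{2/N}-1}=o(1).$$
So $\Gamma(\Phi)<1/20$ for a $1-o(1)$ fraction of formulas. The algorithm refutes random $k$-SAT with $NM^2=O(N^{2c+1})$ clauses.

Additional clauses can be ignored. Choosing $k$ with $f(k)\ge2c+2$ therefore contradicts the random $k$-SAT assumption. ∎
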